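\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\wid}{wid}

\title{Strong Duality for Almost Every Objective:\\
S-Lemma with Many Interval Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an S-lemma for $m$ two-sided quadratic constraints that holds for all
but a small fraction of objectives. The constraints are deterministic. They
need only satisfy a constraint qualification and have stable rank large
compared with $m$, a condition that cannot be dropped. For a Gaussian objective
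with a linear term on the unit sphere of $\R^n$, this already gives strong
duality. For quadratic forms there is a further, universal threshold: strong
duality is lost when the mean number of active constraints exceeds $n^{1/3}$
times the top gap of the Airy$_1$ process. We also determine the duality gap to
first order.
\end{abstract}

\section{Introduction}

We study the quadratic program with $m$ two-sided constraints
\begin{eqnarray*}
({\rm P})~&\inf& f(x)\\
&{\rm s.t.}& \alpha_i\le h_i(x)\le\beta_i,\quad i=1,\dots,m,
\end{eqnarray*}
where $\alpha_i\le\beta_i$ are real numbers,
\[
f(x)=x^TAx+2a^Tx,\qquad h_i(x)=x^TB_ix+2b_i^Tx+d_i,
\]
and $A,B_i$ are symmetric $n\times n$ matrices. For $\mu\in\R^m$ put
$B_\mu=\sum\mu_iB_i$ and $b_\mu=\sum\mu_ib_i$.

For $m=1$, (P) is the interval bounded generalized trust region subproblem
\cite{SW}. Pong and Wolkowicz \cite{PW} proved strong duality under five
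assumptions. Wang and Xia \cite{WX} reduced these to two by means of their
S-lemma with interval bounds.

For $m=2$, (P) includes minimization over the intersection of two ellipsoids,
where a duality gap can occur. Exactness for \emph{every} objective becomes
exceptional: among pairs of homogeneous inequalities, only two special
configurations have it \cite{AKW}. For unrestricted $m$ the problem is NP-hard.
It is therefore natural to fix the constraints and ask for what
\emph{proportion} of the objectives strong duality holds.

For random constraints, exactness with high probability was obtained by Burer
and Ye \cite{BY} and Locatelli \cite{Lo} when $m$ is small enough, and by Wang
and K{\i}l{\i}n\c{c}-Karzan \cite{WK} for fixed $m$ and $n\to\infty$. Amelunxen
and B\"urgisser \cite{AB} found the distribution of the rank in fully Gaussian
semidefinite programs. These results do not apply to a given system of
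constraints.

For given constraints, Cifuentes, Agarwal, Parrilo and Thomas \cite{CAPT} showed
that exactness survives small perturbations under regularity conditions.
Cifuentes, Harris and Sturmfels \cite{CHS} studied the set of exact objectives
algebraically. We know of no earlier result that determines the measure of this
set for a general class of constraints. We do so under the following
hypothesis.

\begin{ass}\label{as1}
There are $\widehat x$, $\widehat X$ and $\rho\ge1$ with the following
properties.
\begin{itemize}
\item[1.] $V:=\widehat X-\widehat x\widehat x^T\succ0$, and
$s_i:=B_i\bullet\widehat X+2b_i^T\widehat x+d_i\in[\alpha_i,\beta_i]$ for all
$i$.
\item[2.] For all $\mu\in\R^m$,
\[
\rho\,\|V^{1/2}B_\mu V^{1/2}\|^2\le
\|V^{1/2}B_\mu V^{1/2}\|_F^2+\|V^{1/2}(B_\mu\widehat x+b_\mu)\|^2 .
\]
\end{itemize}
\end{ass}

Item 1 is the relative interior constraint qualification (RICQ) of
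\cite{PW,WX}, weakened so that equations are allowed. For quadratic forms,
$\widehat x=0$ and $V=I$, Item 2 says that every nonzero $B_\mu$ has stable rank
$\|B_\mu\|_F^2/\|B_\mu\|^2\ge\rho$. A stronger condition is known to imply
feasibility.

\begin{thm}[\cite{BR}]\label{thm:BR}
There is an absolute constant $\eta>0$ with the following property. Let
$B_1,\dots,B_m$, $m\ge3$, be linearly independent, and let $A_1,\dots,A_m$ be an
orthonormal basis of their span. If $\|\sum A_i^2\|\le\eta/m$, then the system
$x^TB_ix=\tr B_i$, $i=1,\dots,m$, has a real solution.
\end{thm}

Barvinok and Rudelson left open how to find this solution. For Gaussian $B_i$
their theorem reaches $m$ of order $\sqrt n$, and they asked whether order $n$
is possible.

To discuss duality, give each constraint one multiplier of arbitrary sign, with
positive and negative parts $\mu_i^\pm$, and let
\[
L(x,\mu)=f(x)+\sum_i\big[\mu_i^+(h_i(x)-\beta_i)+\mu_i^-(\alpha_i-h_i(x))\big].
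\]
The Lagrangian dual and the semidefinite relaxation of (P) are
\begin{eqnarray*}
({\rm D})~&&\sup_\mu\,\inf_x L(x,\mu),\\
({\rm SDP})~&&\inf\{A\bullet X+2a^Tx:\
\alpha_i\le B_i\bullet X+2b_i^Tx+d_i\le\beta_i\ \forall i,\ X\succeq xx^T\}.
\end{eqnarray*}
Their optimal values satisfy $v({\rm D})\le v({\rm SDP})\le v({\rm P})$.

\begin{thm}[\cite{WX}]\label{thm:WX}
Let $m=1$ and $B_1\ne0$, and let Item 1 hold with $\alpha_1<s_1<\beta_1$. Then
$v({\rm P})=v({\rm SDP})=v({\rm D})$ for every $f$.
\end{thm}

We extend Theorem \ref{thm:WX} to many constraints, with ``every $f$'' replaced
by ``all but a small fraction of the $f$''. Suppose that one constraint is the
unit sphere and that $f$ has Gaussian coefficients. If $f$ has a linear term,
strong duality holds with high probability once $\rho$ exceeds a large multiple
of $m$, and this order of $\rho$ is optimal. If all the functions are quadratic
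forms and $m/\rho\to0$, we obtain the law
\[
\PP\{v({\rm P})=v({\rm D})\}=\PP\{\Delta>\Lambda n^{-1/3}\}+o(1),
\]
provided that $m=O(\Lambda+n^{1/3})$. Here $\Delta$ is the distance between the
two largest points of the Airy$_1$ process. The constraints enter only through
$\Lambda$, a mean number of active constraints, which equals $m-1$ for
independent equations. Section 2 proves the two S-lemmas behind these results.
Section 3 deduces the results and, along the way, answers the questions of
\cite{BR}. Section 4 concludes.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the
Frobenius norm, and $A\bullet B=\tr AB$. The letters $C,c$ denote positive
absolute constants that may change from line to line. The symbols $O_P$ and
$o_P$ refer to bounds in probability as $n\to\infty$. For matrices they refer to
the operator norm. A GOE matrix is symmetric with independent centered Gaussian
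entries on and above the diagonal, of variance $2$ on it and $1$ above it.

\section{S-Lemma with Many Interval Bounds}

The S-lemma is due to Yakubovich \cite{Y} for one inequality, to Xia, Wang and
Sheu \cite{XWS} for one equation, and to Wang and Xia \cite{WX} for one
interval. Polyak \cite{P98} treated two homogeneous constraints with a definite
combination. Each of these results compares the following statements.
\begin{itemize}
\item[$({\rm S_1})$] No $x$ satisfies $f(x)<\gamma$ and
$\alpha_i\le h_i(x)\le\beta_i$ for all $i$.
\item[$({\rm S_2})$] For some $\mu\in\R^m$ we have $L(x,\mu)\ge\gamma$ for all
$x\in\R^n$.
\end{itemize}
We say that \emph{the S-lemma holds for $f$} if they are equivalent for every
$\gamma\in\R$. When $v({\rm P})$ is finite, this means that
$v({\rm P})=v({\rm D})$ and that $v({\rm D})$ is attained.

An affine change of variables turns the pair in Assumption \ref{as1} into
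$(\widehat x,\widehat X)=(0,I/n)$ and preserves $\rho$. Item 2 then reads
$\rho\|B_\mu\|^2\le\|B_\mu\|_F^2+n\|b_\mu\|^2$. Call a random vector $z$
\emph{isotropic} if it is $N(0,I/n)$ or uniform on the unit sphere. In both
cases $\E h_i(z)=s_i$.

In our first S-lemma only one point is random. The rest of the objective may be
chosen after that point is known.

\begin{thm}\label{thm:gen}
Let Assumption \ref{as1} hold with $(\widehat x,\widehat X)=(0,I/n)$. Let
$\kappa\ge1$ and $\rho\ge C\kappa^2m$, and let $z$ be isotropic. With
probability at least $1-e^{-c\rho/\kappa^2}$, the S-lemma holds simultaneously
for all objectives
\[
f(x)=(x-z)^TH(x-z)-\sum_i\nu_ih_i(x)+{\rm const}
\]
in which $H\succ0$ has condition number at most $\kappa$, $\nu_i>0$ only if
$s_i=\beta_i$, and $\nu_i<0$ only if $s_i=\alpha_i$. For these objectives
{\rm(SDP)} has a unique solution, and it satisfies $X=xx^T$.
\end{thm}

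We first put the constraints in a convenient form. The functions $h_i-s_i$ have
mean zero, so their span contains no nonzero constant. We can thus choose a
basis $g=(g_1,\dots,g_q)$ of this span, $q\le m$, such that
$\mu^Tg(x)=x^TG_\mu x+2w_\mu^Tx+{\rm const}$ satisfies
\begin{equation}\label{norm}
\|G_\mu\|_F^2+n\|w_\mu\|^2=\frac{n^2}2\|\mu\|^2,
\qquad\text{and hence}\qquad
\|G_\mu\|^2\le\frac{n^2}{2\rho}\|\mu\|^2 .
\end{equation}
Write $h-s=Jg$, where $J$ has rank $q$. The constraints become $g(x)\in K$,
where $K=\{y:\alpha\le s+Jy\le\beta\}$ is a polytope containing $0$. Let
$\sigma\ge0$ be its support function. By linear programming duality,
\[
\sigma(\delta)=\min\Big\{\sum_i\big[\mu_i^+(\beta_i-s_i)+\mu_i^-(s_i-\alpha_i)\big]:
\ J^T\mu=\delta\Big\}.
\]
So (D) is equivalent to maximizing the concave function
\[
\phi(\mu)=\inf_x\{f(x)+\mu^Tg(x)\}-\sigma(\mu),\qquad\mu\in\R^q .
\]

We use the following standard criterion. Suppose that $\mu^*$ maximizes $\phi$,
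and that at $\mu^*$ the infimum is attained at $x^*$ and is differentiable in
$\mu$. Its gradient is then $g(x^*)$, so $g(x^*)\in\partial\sigma(\mu^*)$. This
means that $g(x^*)\in K$ and $\mu^{*T}g(x^*)=\sigma(\mu^*)$. Therefore
\begin{equation}\label{crit}
x^*\text{ is feasible},\quad f(x^*)=\phi(\mu^*),\quad
\text{and the S-lemma holds for }f .
\end{equation}

We also use two standard tools; see \cite{V}. First, the unit sphere of $\R^q$
has a $1/4$-net with at most $9^q$ points. The maximum modulus of a linear or
quadratic form on the sphere is at most twice its maximum modulus on the net.
Second, if $z$ is isotropic and $p(z)=z^TMz+2w^Tz$, then
\begin{equation}\label{bern}
\PP\Big\{n|p(z)-\E p(z)|>C\big[(\|M\|_F+\sqrt n\|w\|)\sqrt t+\|M\|t\big]\Big\}
\le4e^{-t}.
\end{equation}
For Gaussian $z$ this follows from Bernstein's inequality and the Gaussian tail
bound. For uniform $z$ we may assume $\tr M=0$. Multiplying $z$ by an
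independent radius gives a Gaussian vector. Jensen's inequality in the radius
then transfers the Gaussian bounds on the moment generating functions of the
two terms of $p$.

\begin{lem}\label{lem:point}
Let $z$ be isotropic and $0<t\le\rho$. With probability at least
$1-8\cdot9^qe^{-t}$,
\[
\|g(z)\|\le C\sqrt t
\quad\text{and}\quad
\Big|\frac2n\|G_\mu z+w_\mu\|^2-1\Big|\le C\sqrt{t/\rho}
\quad\text{for all unit }\mu .
\]
\end{lem}

\begin{proof}
Fix a unit $\mu$. The function $\mu^Tg(z)$ has mean $0$. By \eqref{norm}, the
coefficients of $\sqrt t$ and $t$ in \eqref{bern} are at most $n$ and
$n/\sqrt\rho$. The function $\|G_\mu z+w_\mu\|^2$ has mean $n/2$, and for it the
two coefficients are at most $n^2/\sqrt\rho$ and $n^2/\rho$. Apply \eqref{bern}
to both functions at each point of a $1/4$-net.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
The deterministic part of the argument is a quantitative local stability
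estimate in the spirit of \cite{CAPT}. Apply Lemma \ref{lem:point} with $t$ a
small multiple of $\rho/\kappa^2$. With the stated probability,
\[
\|g(z)\|\le\frac{\sqrt\rho}{16\kappa},\qquad
\|G_\delta z+w_\delta\|^2\ge\frac n4\|\delta\|^2\quad\text{for all }\delta .
\]
Take any $f$ as in the theorem and put $\bar\nu=J^T\nu$. The sign conditions
give $\sigma(\bar\nu)=0$. After scaling $f$ and adding a constant, we have
\[
nI\preceq H\preceq\kappa nI,\qquad f(x)+\bar\nu^Tg(x)=(x-z)^TH(x-z).
\]
In particular $\phi(\bar\nu)=0$.

On the ball $\|\delta\|\le\sqrt\rho/2$ we have $\|G_\delta\|\le n/2$. Hence
$0\prec H+G_\delta\preceq\frac32\kappa nI$ there, and
\[
\phi(\bar\nu+\delta)=\delta^Tg(z)
-(G_\delta z+w_\delta)^T(H+G_\delta)^{-1}(G_\delta z+w_\delta)
-\sigma(\bar\nu+\delta).
\]
On the boundary of the ball this is at most
$\frac{\rho}{32\kappa}-\frac{\rho}{24\kappa}<0$. By concavity, $\phi$ has a
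global maximizer $\mu^*=\bar\nu+\delta$ with $\delta$ inside the ball. The
Lagrangian at $\mu^*$ is strictly convex, so \eqref{crit} applies to its
minimizer $x^*$. Finally, the objective value of any feasible $(x,X)$ of (SDP)
is at least
\[
\phi(\mu^*)+(H+G_\delta)\bullet\big[(x-x^*)(x-x^*)^T+X-xx^T\big].
\]
This proves the last assertion.
\end{proof}

Theorem \ref{thm:gen} does not cover quadratic forms on the sphere, because
there the Hessian of an optimal Lagrangian is always singular. This case has a
sharp threshold, which we now determine.

\begin{ass}\label{as2}
$h_1(x)=x^Tx$, $\alpha_1=\beta_1=1$, and Assumption \ref{as1} holds with
$(\widehat x,\widehat X)=(0,I/n)$.
\end{ass}

Thus each interval contains the average of $h_i$ over the sphere, and
$\rho\le n$. The dual is strictly feasible, so $v({\rm D})=v({\rm SDP})$.

For equations $x^TB_ix=s_i$ whose relaxation is bounded and contains some
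$X\succ0$, this setting is only a choice of coordinates. Indeed, the feasible
$\widehat X$ of largest determinant satisfies
$\widehat X^{-1}\in{\rm span}\{B_i\}$. Once $\widehat X$ is mapped to $I/n$, the
equation $x^Tx=1$ is a combination of the given ones.

For the rest of this section let Assumption \ref{as2} hold and let the problem
be \emph{homogeneous}, that is, $a=0$, $b_i=0$ and $d_i=0$. The span of the
$h_i-s_i$ has a basis consisting of $x^Tx-1$ and of traceless forms. From now on
$g$, $q$ and $K$ refer to the traceless forms only, still normalized by
\eqref{norm}. Eliminating the multiplier of the sphere gives
\[
\phi(\mu)=\lambda_{\min}(A+G_\mu)-\sigma(\mu).
\]
The conclusion \eqref{crit} holds whenever this eigenvalue is simple at a
maximizer of $\phi$.

Let $Z\sim N(0,I_q)$, let $P_K$ be the projection onto $K$, and define
\[
\Psi(t)=\tfrac12\E\dist^2(tZ,K),\qquad
\Lambda=\Psi'(1)=\E\,Z^T(Z-P_KZ).
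\]
These do not depend on the basis. The function $\frac12\dist^2(y,K)$ is convex
and has the $1$-Lipschitz gradient $y-P_Ky$. Hence $\Psi$ is convex, $\Psi'$ is
$q$-Lipschitz, and $\Psi(0)=\Psi'(0)=0$.

By Gaussian integration by parts, $\Lambda$ is the expected codimension of the
smallest face of $K$ containing $P_KZ$. For $m$ independent equations,
$\Lambda=m-1$ and $\Psi(t)=\Lambda t^2/2$. If $K$ is a box, $\Lambda$ is the
expected number of coordinates of $Z$ outside their intervals.

The objective will have an arbitrary spectrum and a random orientation:
\[
A=U\diag(\lambda_1,\dots,\lambda_n)U^T,\qquad
\lambda_1<\lambda_2\le\dots\le\lambda_n,
\]
where $U$ is Haar distributed on the orthogonal group. Put
\[
T=\sum_{j\ge2}\frac1{\lambda_j-\lambda_1},\qquad
\theta_j=T(\lambda_j-\lambda_1),\qquad\text{so that}\qquad
\sum_{j\ge2}\frac1{\theta_j}=1 .
\]

\begin{thm}\label{thm:sharp}
Consider a sequence of such problems with $n\to\infty$. Suppose that numbers
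$N\ge m$ satisfy
\begin{equation}\label{scale}
N\to\infty,\qquad N/\rho\to0,\qquad \sum_{j\ge2}\frac1{\theta_j+N}\to1 .
\end{equation}
Fix $\epsilon>0$.
\begin{itemize}
\item[(i)] With $p$ ranging over the probability vectors in $\R^n$,
\begin{align}
T\big(v({\rm P})-\lambda_1\big)&=\Psi(1)+o_P(N),\label{vP}\\
T\big(v({\rm D})-\lambda_1\big)&=
\min_p\Big\{\sum_j\theta_jp_j+\Psi(\|p\|)\Big\}+o_P(N).\label{vD}
\end{align}
\item[(ii)] If $\theta_2\ge\Lambda+\epsilon N$, the S-lemma holds for $f$ with
probability tending to $1$.
\item[(iii)] If $\theta_2\le\Lambda-\epsilon N$, then $v({\rm D})<v({\rm P})$
with probability tending to $1$.
\end{itemize}
\end{thm}

Formula \eqref{vD} explains the threshold. The relaxation can mix eigenvectors
of $A$, and mixing averages out their violations of the constraints. Moving a
small weight to the second eigenvector costs $\theta_2$ per unit and saves
$\Lambda$. Part (ii) asserts more than \eqref{vP} and \eqref{vD}, since it gives
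a gap that is exactly zero.

The proof needs two lemmas. Put $Q_\mu=U^TG_\mu U$.

\begin{lem}\label{lem:chevet}
If $n\ge6$ and $q\le\rho$, then for every fixed $\Sigma\succeq0$,
\[
\E\sup_{\|\mu\|=1}\|\Sigma^{1/2}Q_\mu\Sigma^{1/2}\|\le
C\Big(\sqrt{\|\Sigma\|\tr\Sigma}+\sqrt q\,\|\Sigma\|
+\frac{\tr\Sigma}{\sqrt\rho}\Big).
\]
\end{lem}

\begin{proof}
Let $\Xi$ be an $n\times n$ matrix with independent $N(0,1)$ entries. In its
polar decomposition $\Xi=UR$, the factor $U$ is Haar distributed and independent
of $R=(\Xi^T\Xi)^{1/2}$. The law of $R$ is invariant under conjugation, so
\[
\E R_{ij}R_{kl}=r_1\delta_{ij}\delta_{kl}
+r_2(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}),\qquad
r_1=\E R_{11}R_{22},\quad r_2=\E R_{12}^2 .
\]
Since $\tr G_\mu=0$, we get $\E[\Xi^TG_\mu\Xi\mid U]=(r_1+r_2)Q_\mu$. We have
$\E\tr R^2=n^2$ and $\E\tr R^4=n^2(2n+1)$, so H\"older's inequality gives
$(\E\tr R)^2\ge n^3/3$. Hence $n(n-1)r_1\ge n^3/3-n^2$, and $r_1\ge n/6$.

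Let $\Xi'$ be an independent copy of $\Xi$. Then $\E\,\Xi'^TG_\mu\Xi'=0$, and
\[
\Xi^TG_\mu\Xi-\Xi'^TG_\mu\Xi'=\Xi_1^TG_\mu\Xi_2+\Xi_2^TG_\mu\Xi_1,
\]
where $\Xi_{1,2}=(\Xi\pm\Xi')/\sqrt2$ are again independent copies of $\Xi$. Put
$\bar G_\mu=G_\mu/n$. Two applications of Jensen's inequality bound the left side
of the lemma by
\begin{equation}\label{dec}
12\,\E\sup_{y\in S}\|\Sigma^{1/2}\Xi_1^Ty\|,\qquad
S=\{\bar G_\mu\Xi_2\Sigma^{1/2}u:\ \|\mu\|=\|u\|=1\}.
\end{equation}

Let $\xi\sim N(0,I_n)$. For a bounded set $Y$ write
$\rad Y=\sup_{y\in Y}\|y\|$ and $\wid Y=\E\sup_{y\in Y}\xi^Ty$. With
$\tau=\sqrt{\tr\Sigma}$ and $\varsigma=\sqrt{\|\Sigma\|}$, Chevet's inequality
\cite[Theorem 8.7.1]{V} states that
\begin{equation}\label{chev}
\E\sup_{y\in Y}\|\Sigma^{1/2}\Xi^Ty\|\le C(\tau\rad Y+\varsigma\wid Y).
\end{equation}
For unit $\mu$, the function $\|\bar G_\mu\xi\|$ has mean at most $1$ and is
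$\rho^{-1/2}$-Lipschitz in $\xi$. Gaussian concentration and a net give
$\E\sup_\mu\|\bar G_\mu\xi\|\le C(1+\sqrt{q/\rho})\le C$.

Apply \eqref{chev} with $\Xi_2$ to the set
$\{\bar G_\mu u:\|\mu\|=\|u\|=1\}$, which has radius at most $\rho^{-1/2}$ and
width at most $C$. This gives $\E\rad S\le C(\tau\rho^{-1/2}+\varsigma)$. Next
apply it, for fixed $\xi$, to $\{\bar G_\mu\xi:\|\mu\|=1\}$. This set spans at
most $q$ dimensions, so its width is at most $\sqrt q$ times its radius.
Averaging over $\xi$ gives $\E\wid S\le C(\tau+\varsigma\sqrt q)$. A third
application, to \eqref{dec} with $\Xi_2$ fixed, finishes the proof.
\end{proof}

Now assume \eqref{scale}. Replacing $A$ by $T(A-\lambda_1I)$ and $x$ by $Ux$, we
may take the objective matrix to be $\Theta=\diag(\theta_j)$ and the constraint
matrices to be $Q_\mu$.

We separate the low eigenvalues from the others. Let
\[
\varepsilon_n=1-\sum_{j\ge2}\frac1{\theta_j+N}
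=\sum_{j\ge2}\frac{N}{\theta_j(\theta_j+N)},\qquad
\omega=\varepsilon_n^{-1/3}\to\infty,
\]
and let $k$ be the number of $j$ with $\theta_j\le\omega N$. Then
\[
\frac{k-1}{\omega N}\le\sum_{j=2}^k\frac1{\theta_j}\le(1+\omega)\varepsilon_n .
\]
Put $\Theta_1=\diag(\theta_1,\dots,\theta_k)$ and
$\Sigma=\diag(1/\theta_{k+1},\dots,1/\theta_n)$. We obtain
\begin{equation}\label{split}
k=o(N),\qquad\|\Sigma\|=o(1/N),\qquad 1\ge\tr\Sigma\to1 .
\end{equation}

Split $Q_\mu$ into blocks $Q_\mu^{11},Q_\mu^{12},Q_\mu^{21},Q_\mu^{22}$ according
to $\R^n=\R^k\oplus\R^{n-k}$. Let $\mathcal D$ be the set of positive
semidefinite $k\times k$ matrices of trace one. Define $\mathcal QX\in\R^q$,
$\Phi$ and $\Gamma$ by
\[
\mu^T\mathcal QX=Q_\mu^{11}\bullet X,\qquad
\Phi(X)=\tfrac12\dist^2(\mathcal QX,K),\qquad
\Gamma=\sup_{\|\mu\|=1}\|Q_\mu^{11}\| .
\]
Note that $\|\mathcal QX\|$ is at most $\Gamma$ times the nuclear norm of $X$,
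and that $\mathcal Q(uu^T)=g(Uu)$ for $u\in\R^k\subset\R^n$.

\begin{lem}\label{lem:est}
Uniformly over unit vectors $\mu$ and over $X\in\mathcal D$,
\begin{itemize}
\item[(a)] $\Gamma=O_P(\sqrt N)$;
\item[(b)] $\Sigma^{1/2}Q_\mu^{22}\Sigma^{1/2}=o_P(N^{-1/2})$;
\item[(c)] $Q_\mu^{12}\Sigma Q_\mu^{21}=\frac12I+o_P(1)$;
\item[(d)] $\Phi(X)=\Psi(\|X\|_F)+o_P(N)$.
\end{itemize}
\end{lem}

\begin{proof}
Parts (a) and (b) follow from \eqref{split} and Lemma \ref{lem:chevet}, applied
to $I_k\oplus0$ and to $0\oplus\Sigma$.

(c) Take $1/4$-nets for the unit vectors $\mu\in\R^q$ and $u\in\R^k$. For large
$n$ there are at most $81^N$ pairs of net points. If a function is a quadratic
form in $\mu$ and in $u$, its maximum modulus on the spheres is at most four
times its maximum modulus on these pairs.

For fixed $u$ the vector $Uu$ is uniform. Lemma \ref{lem:point} with $t=5N$
therefore gives $\|Q_\mu u\|^2=n/2+o_P(n)$ for all unit $\mu,u$. By (a) and
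$N=o(n)$, the vector $y=Q_\mu^{21}u$ also satisfies $\|y\|^2=n/2+o_P(n)$.

Condition on the first $k$ columns of $U$. For fixed $\mu$ and $u$, the length of
$y$ is then fixed and its direction is uniform in $\R^{n-k}$. By \eqref{bern}
with $t=5N$, with probability tending to $1$ all pairs of net points satisfy
\[
\big|(n-k)\,y^T\Sigma y-\|y\|^2\tr\Sigma\big|
\le C\|y\|^2\big(\sqrt{N\|\Sigma\|}+N\|\Sigma\|\big)=o_P(n).
\]
The bound $o_P(n)$ extends to all unit $\mu,u$. So
$y^T\Sigma y=\frac12+o_P(1)$ uniformly.

(d) Both $\sqrt{2\Phi}\le\Gamma$ and $\sqrt{2\Psi}\le\sqrt q$ are
$O_P(\sqrt N)$. It suffices to show that they differ by $o_P(\sqrt N)$. Fix an
integer $\ell$. We first treat one deterministic
$X=\sum_jp_ju_ju_j^T\in\mathcal D$ of rank at most $\ell$, with orthonormal
$u_j$. Put
\[
F=\sqrt{2\Phi(X)}=\dist\Big(\sum_jp_jg(Uu_j),K\Big).
\]

\emph{Concentration.} Let $\Omega$ be the set of $x$ with
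$\|G_\mu x\|\le\sqrt n$ for all unit $\mu$. By Lemma \ref{lem:point}, an
isotropic vector lies outside $\Omega$ with probability at most $e^{-c\rho}$ for
large $n$. The identity $\mu^T(g(x)-g(x'))=(x+x')^TG_\mu(x-x')$ shows that $g$
is $2\sqrt n$-Lipschitz on $\Omega$. So $F$ is $2\sqrt n$-Lipschitz in $U$, for
the Frobenius norm, on the set where all $Uu_j\in\Omega$. It extends from this
set with the same constant.

The law of $F$ does not change if $U$ is taken in $SO(n)$. On $SO(n)$ a
$1$-Lipschitz function deviates from its mean by more than $t$ with probability
at most $2e^{-cnt^2}$ \cite[Theorem 5.2.7]{V}. Hence there is a number $F_0$
such that, for all $\eta>0$,
\begin{equation}\label{conc}
\PP\{|F-F_0|>\eta\sqrt N\}\le2e^{-c\eta^2N}+\ell e^{-c\rho}.
\end{equation}

\emph{The value of $F_0$.} Realize the vectors $Uu_j$ as the Gram--Schmidt
orthonormalization of independent vectors $z_j\sim N(0,I/n)$. Then
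$\|Uu_j-z_j\|=O_P(n^{-1/2})$, so $g(Uu_j)=g(z_j)+O_P(1)$.

We use the following inequality of Ledoux, Nourdin and Peccati
\cite[Proposition 3.1]{LNP}. Suppose that a centered vector $Y$ and a random
matrix $\tau$ satisfy
$\E Y_i\varphi(Y)=\sum_l\E\tau_{il}\partial_l\varphi(Y)$ for all $i$ and all test
functions $\varphi$. Then $Y$ can be coupled with a standard Gaussian vector $Z$
so that $\E\|Y-Z\|^2\le\E\|\tau-I\|_F^2$.

Take $Y=g(\xi/\sqrt n)$ with $\xi\sim N(0,I_n)$, and let $G_i$ be the matrix of
$g_i$. Integration by parts gives the required identity with
$\tau_{il}=2n^{-2}\xi^TG_iG_l\xi$. By \eqref{norm}, this entry has mean
$\delta_{il}$ and variance at most $8n^{-4}\|G_iG_l\|_F^2\le2/\rho$. So there are
independent standard Gaussian vectors $Z_j$ with
\[
\E\|g(z_j)-Z_j\|^2\le2q^2/\rho=o(N).
\]
The sum $\sum p_jZ_j$ is distributed as $\|X\|_FZ$. Its distance to $K$ has
second moment $2\Psi(\|X\|_F)$, and variance at most $1$ by the Gaussian
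Poincar\'e inequality. Comparing with \eqref{conc}, we get
$F_0=\sqrt{2\Psi(\|X\|_F)}+o(\sqrt N)$, uniformly over $X$ of rank at most
$\ell$.

\emph{Passing to all $X$.} Fix an $\ell^{-1/2}$-net of the unit sphere of $\R^k$
with at most $(3\sqrt\ell)^k$ points. Let $\mathcal N$ consist of the averages of
$\ell$ matrices $uu^T$ with $u$ in this net. Then $|\mathcal N|=e^{o(N)}$, so by
\eqref{conc} the required estimate holds uniformly on $\mathcal N$.

Given any $X\in\mathcal D$, sample $\ell$ of its unit eigenvectors
independently, with the eigenvalues as probabilities. Let $X'$ be the average of
the corresponding matrices $uu^T$. The expectation of
\[
\|X-X'\|_F^2+\Gamma^{-2}\|\mathcal Q(X-X')\|^2
\]
over the sample is at most $2/\ell$. Choose a sample meeting this bound and move
its vectors to the net. This gives $X''\in\mathcal N$ with
\[
\|X-X''\|_F\le4/\sqrt\ell,\qquad\|\mathcal Q(X-X'')\|\le4\Gamma/\sqrt\ell .
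\]
The function $\sqrt{2\Psi}$ is $\sqrt q$-Lipschitz. So passing from
$\mathcal N$ to $\mathcal D$ adds an error of at most
$4(\Gamma+\sqrt q)/\sqrt\ell$. Since $\ell$ is arbitrary, (d) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{Step 1: the dual value.} Define
\[
M_\mu=\Theta_1+Q_\mu^{11}-\tfrac12\|\mu\|^2I,\qquad
\widetilde\phi(\mu)=\lambda_{\min}(M_\mu)-\sigma(\mu).
\]
Let $\|\mu\|\le2\Gamma+\sqrt N$ and $|\zeta-\lambda_{\min}(M_\mu)|\le N$. By Lemma
\ref{lem:est}(a), $\|\mu\|=O_P(\sqrt N)$ and $\zeta=O_P(N)$. By Lemma
\ref{lem:est}(b) and \eqref{split}, the lower right block of
$\Theta+Q_\mu-\zeta I$ equals
\[
\Sigma^{-1/2}(I+o_P(1))\Sigma^{-1/2}.
\]
It is thus positive definite with probability tending to $1$. By Lemma
\ref{lem:est}(c), its Schur complement differs from $M_\mu-\zeta I$ by at most
$\eta N$ in norm. Here $0<\eta=o_P(1)$ does not depend on $\mu$ or $\zeta$.

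The matrix $\Theta+Q_\mu-\zeta I$ has as many nonpositive eigenvalues as this
Schur complement. Taking $\zeta=\lambda_{\min}(M_\mu)\pm2\eta N$, we obtain two
facts for $\|\mu\|\le2\Gamma+\sqrt N$.
\begin{itemize}
\item[(A)] $|\phi(\mu)-\widetilde\phi(\mu)|\le2\eta N$.
\item[(B)] If $k=1$, or if the two lowest eigenvalues of $M_\mu$ differ by more
than $3\eta N$, then the lowest eigenvalue of $\Theta+Q_\mu$ is simple.
\end{itemize}

The function $\widetilde\phi$ is $1$-strongly concave. Its maximizer
$\widetilde\mu$ satisfies
$0=\widetilde\phi(0)\le\Gamma\|\widetilde\mu\|-\frac12\|\widetilde\mu\|^2$, so
$\|\widetilde\mu\|\le2\Gamma$. By (A), $\phi(\mu)<\phi(\widetilde\mu)$ on the
sphere $\|\mu-\widetilde\mu\|=3\sqrt{\eta N}$. As $\phi$ is concave, it has a
global maximizer $\mu^*$ with
\begin{equation}\label{close}
\|\mu^*-\widetilde\mu\|=o_P(\sqrt N).
\end{equation}

For $y\in\R^q$, the maximum of $\mu^Ty-\frac12\|\mu\|^2-\sigma(\mu)$ is
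$\frac12\dist^2(y,K)$, and it is attained at $\mu=y-P_Ky$. The minimax theorem
therefore gives
\begin{equation}\label{minimax}
\max\widetilde\phi=\min_{X\in\mathcal D}\{\Theta_1\bullet X+\Phi(X)\},\qquad
v({\rm D})=\max\widetilde\phi+o_P(N).
\end{equation}
By Lemma \ref{lem:est}(d) we may replace $\Phi(X)$ by $\Psi(\|X\|_F)$. Since
$\Psi$ is nondecreasing on $[0,1]$, we may then take $X$ diagonal. This is
\eqref{vD} with $p$ supported on the first $k$ indices.

An unrestricted minimizer $p$ has $\sum\theta_jp_j\le\Psi(1)\le N$, so its mass
beyond index $k$ is at most $1/\omega$. Moving this mass to index $1$ increases
the objective by at most $2N/\omega$. This proves \eqref{vD}.

\emph{Step 2: proof of (ii).} Let $X_0=e_1e_1^T$, $y_0=\mathcal QX_0$ and
$\mu_0=y_0-P_Ky_0$. The gradient of $\Phi$ at $X_0$ is $Q_{\mu_0}^{11}$. For a
unit vector $u\in\R^k$ with first coordinate $u_1$ and for $0<t<1$, put
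$X_t=(1-t)X_0+tuu^T$. Then $\|X_t\|_F^2=1-2t(1-t)(1-u_1^2)$, and
\begin{align*}
\Phi(X_t)-\Phi(X_0)&=t\big(u^TQ_{\mu_0}^{11}u-\mu_0^Ty_0\big)+O(t^2\Gamma^2),\\
\Psi(\|X_t\|_F)-\Psi(1)&=-t\Lambda(1-u_1^2)+O(t^2N).
\end{align*}
By Lemma \ref{lem:est}(d), the left sides differ by $o_P(N)$, uniformly in $u$
and $t$. Divide by $t$ and let $t$ tend to $0$ sufficiently slowly. We find
\[
Q_{\mu_0}^{11}=(\mu_0^Ty_0)I-\Lambda(I-X_0)+o_P(N),
\]
that is,
\begin{equation}\label{Mzero}
M_{\mu_0}=\diag(0,\theta_2-\Lambda,\dots,\theta_k-\Lambda)
+\big(\mu_0^Ty_0-\tfrac12\|\mu_0\|^2\big)I+o_P(N).
\end{equation}

Suppose that $\theta_2\ge\Lambda+\epsilon N$. Then \eqref{Mzero} and
\eqref{minimax} give
\[
\widetilde\phi(\mu_0)=\Phi(X_0)+o_P(N)\ge\max\widetilde\phi-o_P(N).
\]
By strong concavity and \eqref{close}, $\|\mu^*-\mu_0\|=o_P(\sqrt N)$. Hence
$M_{\mu^*}=M_{\mu_0}+o_P(N)$. If $k\ge2$, the two lowest eigenvalues of
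$M_{\mu^*}$ thus differ by at least $\epsilon N-o_P(N)$. By (B), the lowest
eigenvalue of $\Theta+Q_{\mu^*}$ is simple with probability tending to $1$. Now
\eqref{crit} proves (ii).

\emph{Step 3: the primal value.} Raise $\theta_j$ to $\max\{\theta_j,2N\}$ for
$2\le j\le k$, keeping $k$ and $\Sigma$. This can only increase $v({\rm P})$.
Lemma \ref{lem:est} is unaffected, so \eqref{minimax} and Step 2 apply to the
modified problem, with $\epsilon=1$. With probability tending to $1$ that
problem has no gap, and its value is at most $\Phi(X_0)+o_P(N)$. Therefore
$v({\rm P})\le\Psi(1)+o_P(N)$.

Conversely, let $x=(u,y)\in\R^k\oplus\R^{n-k}$ be feasible with $f(x)\le N$. Put
$r^2=y^T\Sigma^{-1}y\le f(x)$. Then $\|y\|^2\le N\|\Sigma\|=o(1)$. Let
$X=uu^T/\|u\|^2$. For every unit $\mu$, Lemma \ref{lem:est}(a)--(c) give
\[
|x^TQ_\mu x-\mu^T\mathcal QX|
\le\Gamma\|y\|^2+2r\|\Sigma^{1/2}Q_\mu^{21}u\|
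+r^2\|\Sigma^{1/2}Q_\mu^{22}\Sigma^{1/2}\|
\le\sqrt2\,r+o_P(\sqrt N).
\]
As $x$ is feasible, $\dist(\mathcal QX,K)\le\sqrt2\,r+o_P(\sqrt N)$. Hence
$\Phi(X)\le f(x)+o_P(N)$. By Lemma \ref{lem:est}(d), $f(x)\ge\Psi(1)-o_P(N)$,
uniformly in $x$. Since $\Psi(1)\le N$, this proves \eqref{vP}.

\emph{Step 4: proof of (iii).} The hypothesis forces $\epsilon\le1$. Take
$p=(1-t,t,0,\dots,0)$ with $t=\epsilon/3$. Then $t-t^2\le1-\|p\|\le t$. Since
$\Psi'$ is $N$-Lipschitz and $\Lambda\le N$,
\[
\sum_j\theta_jp_j+\Psi(\|p\|)
\le\Psi(1)-t(\Lambda-\theta_2)+\tfrac32Nt^2
\le\Psi(1)-\epsilon^2N/6 .
\]
Now compare \eqref{vP} with \eqref{vD}.
\end{proof}

\section{Strong Duality for (P)}

We now apply the two S-lemmas. Wang and Xia \cite{WX} showed that, for one
constraint, RICQ is equivalent to Slater's condition. We begin with the
counterpart for many constraints.

\begin{lem}\label{lem:feas}
Under Assumption \ref{as1} with $\rho\ge Cm$, the system $h_i(x)=s_i$,
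$i=1,\dots,m$, has a real solution. With probability at least $1-e^{-c\rho}$,
such a solution is given by the unique optimum of one semidefinite program with
a random objective.
\end{lem}

\begin{proof}
Normalize the coordinates and apply Theorem \ref{thm:gen} with
$\alpha_i=\beta_i=s_i$ and $f(x)=\|x-z\|^2$.
\end{proof}

For unit $\mu$, the Cauchy--Schwarz inequality gives
$\|\sum\mu_iA_i\|^2\le\|\sum A_i^2\|$. So the hypothesis of Theorem
\ref{thm:BR} implies Assumption \ref{as1} with $(\widehat x,\widehat X)=(0,I)$
and $\rho=m/\eta$. Up to the value of $\eta$, Lemma \ref{lem:feas} therefore
contains that theorem, and it finds the solution by convex optimization.

It also covers more systems. Let $B_1,\dots,B_m$ be independent GOE matrices of
order $n\ge m$, or their traceless parts. With probability tending to $1$ as
$n\to\infty$,
\begin{equation}\label{goe}
\|B_\mu\|\le C\sqrt n\,\|\mu\|,\qquad\|B_\mu\|_F\ge cn\|\mu\|
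\qquad\text{for all }\mu .
\end{equation}
The first bound follows from a union bound over nets for $\mu$ and $x$. The
second is the usual bound on the least singular value of a tall Gaussian matrix
\cite[Theorem 4.6.1]{V}. Thus $\rho\ge cn$, and $m$ may be proportional to $n$,
as asked in \cite{BR}. For Gaussian systems see also \cite{MS}.

We come to the main result. It uses classical facts about the eigenvalues
$\lambda_1<\dots<\lambda_n$ of a GOE matrix \cite{AGZ,RRV,TW}.
\begin{itemize}
\item Their joint density is proportional to
$\prod_{i<j}(\lambda_j-\lambda_i)\exp(-\sum\lambda_j^2/4)$.
\item The empirical law of the $\lambda_j/\sqrt n$ tends to the semicircle law
$\varrho$ on $[-2,2]$. The extreme ones tend to $\pm2$, and
$\E\lambda_1\ge-2\sqrt n$.
\item For fixed $\ell$, the variables $-n^{1/6}(\lambda_j+2\sqrt n)$, $j\le\ell$,
converge jointly in law to the $\ell$ largest points of the Airy$_1$ process.
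In particular $n^{1/6}(\lambda_2-\lambda_1)$ converges in law to a positive
variable $\Delta$ without atoms.
\end{itemize}

\begin{thm}\label{thm:main}
Let the constraints be deterministic and satisfy Assumption \ref{as2}. Let $A$
be a GOE matrix, and let $n\to\infty$.
\begin{itemize}
\item[(i)] Let $a\sim N(0,I)$ be independent of $A$. If $\rho\ge Cm$, then with
probability at least $1-e^{-c\rho}-o(1)$,
\[
v({\rm P})=v({\rm SDP})=v({\rm D}),
\]
and all three values are attained.
\item[(ii)] Let the problem be homogeneous, with $m/\rho\to0$ and
$m=O(\Lambda+n^{1/3})$. Then
\[
\PP\{v({\rm P})=v({\rm SDP})=v({\rm D})\}
=\PP\{\Delta>\Lambda n^{-1/3}\}+o(1).
\]
\item[(iii)] Let the problem be homogeneous, with $m/\rho\to0$ and
$m/n^{1/3}\to\infty$. Then
\[
\sqrt n\,\big(v({\rm P})-v({\rm D})\big)=\Psi(1)+o_P(m).
\]
\end{itemize}
\end{thm}

\begin{proof}
(i) For fixed $\lambda>2$ we have, in probability,
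\[
\|(A+\lambda\sqrt nI)^{-1}a\|^2\to\int\frac{d\varrho(t)}{(t+\lambda)^2}
=\frac12\Big(\frac{\lambda}{\sqrt{\lambda^2-4}}-1\Big).
\]
The limit is greater than $1$ at $\lambda=2.1$ and less than $1$ at $\lambda=3$.
So, with probability $1-o(1)$, we have $\|A\|\le2.01\sqrt n$ and there is a
unique $\lambda\in(2.1,3)$ for which
\[
H=A+\lambda\sqrt nI,\qquad z=-H^{-1}a
\]
satisfy $\|z\|=1$. This event is invariant under rotations, so conditionally on
it $z$ is uniform on the sphere. The condition number of $H$ is at most $60$,
and
\[
f(x)=(x-z)^TH(x-z)-\lambda\sqrt n\,h_1(x)+{\rm const}.
\]
Theorem \ref{thm:gen} with $\kappa=60$ gives (i).

(ii) The joint density of the eigenvalues vanishes at $\lambda_1=\lambda_2$, and
its logarithmic derivative in $\lambda_1$ is $-T-\lambda_1/2$. Integrating in
$\lambda_1$ gives $\E T=-\E\lambda_1/2\le\sqrt n$. On the other hand, for every
$\delta>0$,
\begin{equation}\label{sc}
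\frac1{\sqrt n}\sum_{j\ge2}\frac1{\lambda_j-\lambda_1+\delta\sqrt n}
\to\int\frac{d\varrho(t)}{t+2+\delta}
\end{equation}
in probability, and the integral tends to $1$ as $\delta\downarrow0$. Thus
$T/\sqrt n\ge1-o_P(1)$. This variable is nonnegative and has mean at most $1$,
so it tends to $1$ in probability. Consequently $n^{-1/3}\theta_2$ converges in
law to $\Delta$.

Take $N=\max\{m,\rho^{1/4}\}$. Then $N\to\infty$, $N/\rho\to0$ and
$N=O(\Lambda+n^{1/3})$. Since $N/T=o_P(\sqrt n)$, \eqref{sc} shows that
\[
1\ge\sum_{j\ge2}\frac1{\theta_j+N}
=\frac1T\sum_{j\ge2}\frac1{\lambda_j-\lambda_1+N/T}\ge1-o_P(1).
\]
So there is a deterministic sequence $\delta_n\to0$ such that this sum is at
least $1-\delta_n$ with probability tending to $1$.

Conditionally on its spectrum, $A$ has a Haar distributed orientation. Theorem
\ref{thm:sharp} holds for every sequence of spectra obeying the bound
$1-\delta_n$, and hence uniformly over such spectra.

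Passing to a subsequence, we may assume that
$\Lambda n^{-1/3}\to t\in[0,\infty]$. If $t<\infty$, then $N=O(n^{1/3})$. Since
$\Delta$ has no atoms,
\[
\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\
\PP\{|\theta_2-\Lambda|<\epsilon N\}=0 .
\]
By Theorem \ref{thm:sharp}(ii) and (iii), the probability of strong duality
tends to $\PP\{\Delta>t\}$. If $t=\infty$, then $N=O(\Lambda)$ and
$\theta_2=o_P(\Lambda)$. By Theorem \ref{thm:sharp}(iii), the probability tends
to $0$.

(iii) The same argument verifies \eqref{scale} for $N=m$. In \eqref{vD} take $p$
uniform on the first $\ell$ indices. The minimum is nonnegative and at most
$O_P(n^{1/3})+m/(2\ell)$. Since $\ell$ is arbitrary, it is $o_P(m)$. Now use
\eqref{vP} and $T/\sqrt n\to1$.
\end{proof}

Here are two systems without any randomness to which (ii) applies for all
$m=o(\sqrt n)$.
\begin{itemize}
\item Split $x$ into $m$ blocks of equal size, each of squared norm $1/m$. Then
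$\rho=n/m$ and $\Lambda=m-1$. So the relaxation of a Gaussian form over a product
of $m$ spheres is exact with probability $\PP\{\Delta>mn^{-1/3}\}+o(1)$.
\item On the unit sphere impose the cyclic autocorrelation bounds
$|\sum_tx_tx_{t+j}|\le r/\sqrt n$ for $1\le j<m$, with $r\ge0$ fixed. Each
$B_\mu$ is circulant with fewer than $2m$ nonzero entries per row, so we may
take $\rho=n/(2m)$. Here $K=[-r,r]^{m-1}$ and $\Lambda=(m-1)\PP\{|Z_1|>r\}$.
\end{itemize}
Far beyond the threshold, relaxations with a GOE objective can have solutions of
growing rank. The scale $n^{2/5}$ appears in the spin glass work of Hastings
\cite{Ha}, and in the recent variational analysis of Esfandiari and Hajiaghayi
\cite{EH}. Theorem \ref{thm:main} locates the point where rank one is first
lost.

Theorem \ref{thm:gen} also applies to a prescribed objective, with no sphere
constraint, after a perturbation of its linear term.

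\begin{cor}
Let $f$ be arbitrary and $\eta>0$. Suppose that $(\widehat x,\widehat X)$
minimizes
\[
A\bullet X+2a^Tx-\eta\log\det(X-xx^T)
\]
over the feasible set of {\rm(SDP)}, and that Item 2 of Assumption \ref{as1}
holds at this point with $\rho\ge Cm$. Let $w\sim N(0,\eta^2V^{-1})$. Then the
S-lemma holds for $f(x)+2w^Tx$ with probability at least $1-e^{-c\rho}$.
\end{cor}

\begin{proof}
The interval constraints are affine in $(x,X)$, so the KKT conditions hold. They
give $\nu$ with the signs required in Theorem \ref{thm:gen} such that
\[
A+B_\nu=\eta V^{-1},\qquad a+b_\nu=-\eta V^{-1}\widehat x .
\]
Put $z=\widehat x-Vw/\eta$, which has law $N(\widehat x,V)$. Then
\[
f(x)+2w^Tx+\sum_i\nu_ih_i(x)=\eta(x-z)^TV^{-1}(x-z)+{\rm const}.
\]
In normalized coordinates this is the case $\kappa=1$ of Theorem \ref{thm:gen}.
\end{proof}

It remains to show that $\rho$ must be of order $m$, however large $n$ is. Let
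$m$ be large and $n\ge m$. Let $B_2,\dots,B_m$ be the traceless parts of
independent GOE matrices of order $m-1$. For each unit $x\in\R^{m-1}$, the
equations $x^TB_ix=0$ are $m-1$ independent linear conditions on these matrices.
The unit sphere of $\R^{m-1}$ has dimension $m-2$, so almost surely the forms
have no common nonzero root. Fix matrices with this property that also satisfy
\eqref{goe} in order $m-1$, and pad them with zeros to order $n$.

Consider the system $x^Tx=1$, $x^TB_ix=0$ for $2\le i\le m$. If $B$ is a
combination of $B_2,\dots,B_m$, then
\[
\|B+tI\|\le C\|B\|_F/\sqrt m+|t|\le C\|B+tI\|_F/\sqrt m .
\]
So Assumption \ref{as2} holds with $\rho\ge cm$. The feasible points are the unit
vectors whose first $m-1$ coordinates vanish, and $B_ix=0$ at all of them for
$i\ge2$. If the S-lemma holds for $f$, an optimal point minimizes a Lagrangian,
so it is a critical point of $f$ on the whole sphere.

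For both Gaussian objectives of Theorem \ref{thm:main}, the set of critical
points is almost surely finite and its law is invariant under rotations. Almost
surely it misses any given proper subspace. Hence, for this system, the S-lemma
fails with probability one.

\section{Conclusion}

The S-lemma with interval bounds remains true for many constraints if a small
fraction of the objectives is excluded, provided that the constraints have
stable rank large compared with their number. For Gaussian quadratic forms on
the sphere, the excluded fraction passes from $0$ to $1$ on the scale of
$n^{1/3}$ active constraints. The limiting law is the same for all systems
covered by Theorem \ref{thm:main}(ii). We have not determined the best constant
in $\rho\ge Cm$. The threshold also remains open for intervals that exclude the
spherical averages of the $h_i$, and for systems with combinations of low rank.

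\end{document}
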